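\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,colonequals}

\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newproof{proof}{Proof}
\newdefinition{definition}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}

\begin{frontmatter}

\title{Polynomial Monotone Paths in Polytopes with Small Slacks and a Fixed Number of Budget Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P$ be a $d$-dimensional polytope described by inequalities whose slacks at the vertices are fractions with numerator and denominator at most~$U$. Let $Q$ arise from $P$ by adding $k$ linear budget constraints with arbitrary real coefficients. We prove that, for every linear objective function, every vertex of~$Q$ is joined to an optimal vertex by a strictly improving path of at most $(2dU)^{f(k)}$ edges, where $f$ depends only on~$k$. The bound is independent of the number of facets of~$P$ and of the costs, usage fees, and budgets. For fixed~$k$, this gives polynomial bounds on the monotone diameter of the linear relaxations of budgeted matching, budgeted matroid intersection, and budgeted stable set in perfect graphs. It also covers budget-constrained flows with polynomially bounded integral capacities. The bound counts edges of~$Q$ and does not include degenerate simplex pivots.
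\end{abstract}

\begin{keyword}
budget constraints \sep monotone diameter \sep simplex method \sep minimum cost flow \sep matching
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:Intro}

In this paper, we study how a few budget constraints affect the graph of a well-behaved polytope. Such constraints appear whenever the $\varepsilon$-constraint method is applied to a multicriteria problem. For minimum cost flows, Holzhauser, Krumke, and Thielen~\cite{HKT} showed that one budget increases the weakly polynomial running-time by at most a logarithmic factor. For methods that walk along edges, the effect of a budget is less clear. The network simplex method has a polynomial pivot rule~\cite{Orlin}, but the analysis of its budget-constrained version in~\cite{HKTSimplex} is pseudo-polynomial. The same question arises for budgeted matchings and matroid intersections~\cite{BBGS,GRSZ}: does a short improving path to an optimum still exist after the budgets have been added?

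Without budgets, much is known. Polytopes with small integral vertices have small diameter~\cite{Naddef,KleinschmidtOnn}. Short \emph{monotone} paths exist for $0/1$-polytopes~\cite{BDKS} and for lattice polytopes with small slacks~\cite{KitaharaMizuno,BlackShadows}, and Sanit\`a~\cite{Sanita} recently bounded the number of degenerate pivots as well in the $0/1$-case. Small coordinates alone do not suffice, since Black~\cite{BlackMonotone} found lattice polytopes in $[0,3]^n$ with exponential monotone diameter. Further diameter bounds rest on small subdeterminants or wide normal cones~\cite{Bonifas,DadushHaehnle}.

One budget constraint with large coefficients can destroy all of these hypotheses. What remains are the general bounds of Kalai and Kleitman~\cite{KalaiKleitman,Kalai}. They are quasi-polynomial in the number of facets, which is exponential for matching polytopes. Following the Pareto frontier does not help either, because it can have exponentially many extreme points even for minimum cuts~\cite{Carstensen}. We are not aware of a published polynomial bound on the monotone diameter of a matching polytope with one arbitrary budget.

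We show that a fixed number of budgets never causes superpolynomial monotone diameter if the slacks of the \emph{original} polytope are fractions with polynomially bounded numerators and denominators (Theorem~\ref{thm:Main}). Nothing is assumed about the coefficients of the budgets, and the number of facets does not enter the bound. As in~\cite{KelnerSpielman,BrunschRoeglin,DadushHaehnle}, the path consists of shadow vertex paths for random auxiliary objectives. Two ingredients deal with the budgets. The random coefficients are drawn on up to $k+1$ scales that are read off from an optimum solution, and a rank potential pays for restarting when the current vertex does not fit these scales. Section~\ref{sec:Applications} applies the result to combinatorial polytopes and to totally unimodular systems with few distinct right-hand sides.

\section{Preliminaries}
\label{sec:Prelim}

\subsection{Problem Definition}

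Let $P$ be a polytope of dimension at most $d$, where $d \geq 1$, and let $\V$ be its vertex set. All affine functions are regarded as functions on the affine hull $\aff P$, and $\|g\|$ denotes the maximum of $|g|$ on~$P$. The dimension of a set of points is that of its affine hull. For an integer $U \geq 1$, let
\[ \Omega \colonequals \{ p/q : p \in \{0,\ldots,U\},\ q \in \{1,\ldots,U\} \}. \]
Note that $|\Omega| \leq 2U^2$ and that the positive elements of $\Omega$ lie in $[1/U,U]$.

\begin{definition}
The polytope $P$ has \emph{slack height} at most~$U$ if there is a finite set $\A$ of nonzero affine functions such that
\[ P = \{ x \in \aff P : a(x) \geq 0 \text{ for all } a \in \A \} \]
and $a(v) \in \Omega$ for all $a \in \A$ and $v \in \V$.
\end{definition}

Every face of $P$ inherits this property: restrict the functions to the face and discard those that vanish on it. For $N \subseteq \A$, we write $N(x) \colonequals (a(x))_{a \in N}$, and $N(Z)$ denotes the image of a set~$Z$ under this map.

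We are given $k \geq 1$ linear usage fees $b_1,\ldots,b_k$, budgets $B_1,\ldots,B_k$, and linear costs~$c$. All of them may have arbitrary real coefficients. The aim is to minimize $c$ over
\begin{equation}\label{eqn:Q}
Q \colonequals \{ x \in P : b_l(x) \leq B_l \text{ for } l = 1,\ldots,k \}.
\end{equation}
Any of the $k$ constraints may also be an equation. For $x \in P$, let $F(x)$ be the smallest face of $P$ that contains~$x$. Part~(a) of the following lemma is a standard tool in budgeted optimization (cf.~\cite{GRSZ}).

\begin{lemma}\label{lem:Basics}
\begin{enumerate}[(a)]
\item If $x$ is a vertex of $Q$, then $\dim F(x) \leq k$. At most $2^k$ vertices of $Q$ have the same face~$F(x)$.
\item A subset of $\Omega^n$ or of $\V$ of dimension at most $j$ has at most $(2U^2)^j$ elements.
\item If $z_0,\ldots,z_j \in \Omega^j$ are affinely independent, then
\[ |\det(z_1 - z_0,\ldots,z_j - z_0)| \geq U^{-j(j+1)}. \]
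\end{enumerate}
\end{lemma}

\begin{proof}
A vertex $x$ is the only point of $\aff F(x)$ at which its tight budget constraints hold with equality. This gives~(a). A set of dimension at most~$j$ in $\Omega^n$ projects injectively onto some choice of at most $j$ coordinates. Since $P$ is bounded, the map $x \mapsto \A(x)$ is injective on $\aff P$, and (b) follows. The determinant in~(c) is nonzero and becomes an integer when multiplied by the denominators of all $j(j+1)$ coordinates. \qed
\end{proof}

\subsection{Monotone Paths}

A path in the graph of $Q$ is \emph{monotone} if $c$ decreases strictly along each of its edges. The \emph{monotone diameter} of $Q$ is the least number~$\ell$ such that, for every $c$, every vertex has a monotone path of at most $\ell$ edges to some optimal vertex. It is an upper bound on the diameter because every vertex is the unique optimum for some~$c$.

Our paths are generated by the shadow vertex rule of Gass and Saaty~\cite{GassSaaty}, which we use in the following form.

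\begin{lemma}\label{lem:Shadow}
Let $w$ be affine. Let $x$ be a vertex of $Q$ that minimizes $w + \tau c$ for some $\tau \geq 0$ but does not minimize~$c$. Then there are $\tau' \geq \tau$ and a neighbor $x'$ of $x$ with $c(x') < c(x)$ such that both $x$ and $x'$ minimize $w + \tau' c$.
\end{lemma}

\begin{proof}
Let $\tau'$ be the minimum of $(w(v) - w(x))/(c(x) - c(v))$ over the vertices $v$ of $Q$ with $c(v) < c(x)$. Then $\tau' \geq \tau$, and the face on which $w + \tau' c$ is minimal contains $x$ and a cheaper vertex. Hence, $x$ has a cheaper neighbor in this face. \qed
\end{proof}

\subsection{Isolation}

The nearly optimal vertices for a random objective are unlikely to span many dimensions. This is a variant of the isolation lemma~\cite{MVV} and of the winner gap estimates from smoothed analysis~\cite{BeierVoecking,RoeglinTeng}.

\begin{lemma}\label{lem:Isolation}
Let $Z \subseteq \V$, $g \colon Z \to \mathbb{R}$, and $N \subseteq \A$ with $|N| \leq d$, and let $\xi$ be uniform in $[0,1]^N$. Let $O$ be the set of all $u \in Z$ at which $g(u) + \xi \cdot N(u)$ exceeds its minimum over $Z$ by at most~$\varepsilon$. Then, for $j \geq 1$,
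\[ \Pr[\dim N(O) \geq j] \leq (2d\varepsilon)^j \cdot (2U^3)^{j(j+1)}. \]
\end{lemma}

\begin{proof}
If $\dim N(O) \geq j$, there is a set $I \subseteq N$ of size $j$ such that $I(O)$ contains affinely independent points $z_0,\ldots,z_j \in \Omega^I$. There are at most $d^j (2U^2)^{j(j+1)}$ choices of $I$ and these points.

Fix one such choice, and fix $\xi_a$ for all $a \in N \setminus I$. Let $m_l$ be the minimum of $g(u) + \sum_{a \in N \setminus I} \xi_a a(u)$ over all $u \in Z$ with $I(u) = z_l$. If all $z_l$ belong to $I(O)$, then each number $m_l + \xi_I \cdot z_l$ is within $\varepsilon$ of the overall minimum. Thus,
\[ |m_l - m_0 + \xi_I \cdot (z_l - z_0)| \leq \varepsilon \quad \text{for } l = 1,\ldots,j. \]
By Lemma~\ref{lem:Basics}(c), this confines $\xi_I$ to a parallelepiped of volume at most $(2\varepsilon)^j U^{j(j+1)}$. A union bound completes the proof. \qed
\end{proof}

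\section{Short Monotone Paths}
\label{sec:Main}

This section is devoted to the following result.

\begin{theorem}\label{thm:Main}
There is a function $f(k) = 2^{\mathcal{O}(k^2 \log (k+1))}$ with the following property. If $P$ has dimension at most $d$ and slack height at most $U$, then the polytope $Q$ in~\eqref{eqn:Q} has monotone diameter at most $(2dU)^{f(k)}$.
\end{theorem}

We use the constants
\[ D \colonequals k+2, \qquad J \colonequals D^3, \qquad t \colonequals D^5, \qquad \eta \colonequals (3D)^{D+1}, \]
and the number $H_0 \colonequals (2tdU)^{3t^2}$.

\subsection{Levels and Rounds}

Fix an optimal vertex $y$ of $Q$. By Lemma~\ref{lem:Basics}(a), we can write $y$ as a convex combination $\sum_{j=1}^q \alpha_j v_j$ of $q \leq k+1$ vertices of $F(y)$, where $\alpha_1 \geq \dots \geq \alpha_q > 0$. The budgets can make these weights arbitrarily unbalanced. However, there are only few of them, so they fall into well-separated classes.

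To see this, consider the intervals $(H^{1/D},H^\eta]$ for $H = H_0^{(D\eta)^j}$ and $j = 0,\ldots,k$. These $k+1$ intervals are disjoint, so one of them contains none of the at most $k$ ratios of consecutive weights. Fix the corresponding value~$H$ and let $\Gamma \colonequals H^\eta$. We cut the sequence of weights wherever a ratio exceeds~$\Gamma$. This yields classes $1,\ldots,s$ with $s \leq D-1$, and weights in the same class differ by a factor of at most~$H$. Let $\sigma_i$ be the reciprocal of the largest weight in class~$i$, and set
\[ \rho_0 \colonequals 0, \qquad \rho_i \colonequals H^2 \sigma_i \quad \text{for } i = 1,\ldots,s. \]
Then $\sigma_{i+1} \geq \Gamma \sigma_i$ for all $i < s$.

The \emph{level} of $a \in \A$ is the first class that contains a vertex $v_j$ with $a(v_j) > 0$. If $a(y) = 0$, the level is~$\infty$. For a function $a$ of finite level~$i$, we have
\begin{equation}\label{eqn:SlackAtY}
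\frac{1}{UH\sigma_i} \leq a(y) \leq \frac{DU}{\sigma_i}.
\end{equation}
For $z \in P$ and $i = 1,\ldots,s$, define the space of affine functions
\[ W_i(z) \colonequals \spn \{ a \in \A : a(z) = 0 \text{ and $a$ has level at least } i \}, \]
and let $\Phi(z) \colonequals \sum_{i=1}^s \dim W_i(z)$. Clearly, $0 \leq \Phi(z) \leq sd$.

The path is built in \emph{rounds}. A round starts at a non-optimal vertex $x$ of~$Q$. We first replace $P$ by its smallest face that contains $x$ and~$y$, and we restrict $\A$ and $Q$ accordingly. The new polytope $Q$ is a face of the old one, and all $v_j$ are retained. After this step, no function in $\A$ vanishes at both $x$ and~$y$.

Write $W_i \colonequals W_i(x)$. Working from $i = s$ down to $i = 1$, choose a set $N_i$ of functions of level $i$ that vanish at~$x$ such that
\[ N_{\geq i} \colonequals N_i \cup \dots \cup N_s \]
is a basis of~$W_i$. The set $N \colonequals N_{\geq 1}$ has at most $d$ elements. Draw $\xi \in [0,1]^N$ uniformly and set
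\[ w_i \colonequals \sigma_i \sum_{a \in N_i} \frac{\lfloor \Gamma \xi_a \rfloor}{\Gamma} \cdot a, \qquad w \colonequals w_1 + \dots + w_s. \]
Partial sums are denoted by $w_{\leq i}$, $w_{>i}$, and so on.

Since $w \geq 0$ on $P$ and $w(x) = 0$, the vertex $x$ minimizes~$w$. We apply Lemma~\ref{lem:Shadow} repeatedly, starting with $\tau = 0$. The round ends at the first vertex $z$ that satisfies one of the following conditions:
\begin{enumerate}[(S1)]
\item $z$ is optimal;
\item some $a \in \A$ vanishes at both $z$ and $y$;
\item $\dim (W_i(z) + W_i) - \dim W_i > J$ for some $i$.
\end{enumerate}
None of them holds at~$x$. We analyze a round through the dual certificates of its steps.

\begin{definition}
A combination $R = \sum_{a \in \A} r_a a$ with $r \geq 0$ is \emph{admissible} if the following conditions hold.
\begin{enumerate}[(i)]
\item $R - w$ lies in $L \colonequals \spn\{1,c,b_1,\ldots,b_k\}$.
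\item $R$ has a zero in $P$, and $R(y) \leq dDU$.
\item All functions $a$ with $r_a > 0$ have finite level. For each $i$, those of level at least $i$ span at most $J$ dimensions modulo~$W_i$.
\end{enumerate}
\end{definition}

Note that $\dim L \leq D$.

\begin{lemma}\label{lem:Certificate}
For every step from $z$ to $z'$ in a round, there is an admissible $R$ with $R(z) = R(z') = 0$.
\end{lemma}

\begin{proof}
Both vertices minimize $w + \tau c$ over $Q$ for some $\tau \geq 0$. By linear programming duality, there are $r \geq 0$ and multipliers $\lambda_l$, nonnegative for the inequalities, such that
\[ R \colonequals \sum_{a \in \A} r_a a = w - w(z) + \tau (c - c(z)) + \sum_{l=1}^k \lambda_l (b_l - B_l) \]
on $\aff P$. Complementary slackness gives $R(z) = R(z') = 0$. Since $y$ is feasible and optimal and $w(z) \geq 0$, we have $R(y) \leq w(y)$, and $w(y) \leq dDU$ by~\eqref{eqn:SlackAtY}. Every $a$ with $r_a > 0$ vanishes at~$z$. Hence, (iii) holds because $z$ satisfies neither (S2) nor~(S3). \qed
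\end{proof}

For an admissible $R$, let $R_{\leq i}$ be the sum of its terms of level at most~$i$, and define $R_{<i}$ and $R_{\geq i}$ in the same way. By (ii) and~\eqref{eqn:SlackAtY}, the coefficients in $R_{\leq i}$ sum to at most $dDU^2H\sigma_i$. As $0 \leq a \leq U$ on $P$ and $dDU^3 \leq H$, we obtain
\begin{equation}\label{eqn:LevelBounds}
0 \leq R_{\leq i} \leq \rho_i \quad \text{and} \quad 0 \leq w_{\leq i} \leq \rho_i \qquad \text{on } P
\end{equation}
for $i = 0,\ldots,s$. We associate with $R$ the nonempty vertex sets
\[ G_i(R) \colonequals \{ u \in \V : R(u) \leq \rho_{i-1} \}. \]
They satisfy $G_1(R) \subseteq \dots \subseteq G_{s+1}(R) = \V$.

\subsection{The Length of a Round}

Condition~(iii) allows a certificate to use a few functions outside of~$W_i$. These exceptional functions depend on $\xi$, and $\A$ may be too large for a union bound over them. The next lemma replaces them by one small set that is fixed in advance. Its proof uses a basis of maximum determinant, also called a barycentric spanner~\cite{AwerbuchKleinberg}.

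\begin{lemma}\label{lem:Spanner}
There is a set $X \subseteq \A$ with $|X| \leq sDJ$ that does not depend on $\xi$ and has the following property. For every $\xi$, every admissible $R$, and every $i \in \{1,\ldots,s\}$, some $\varphi \in \spn(N_{\geq i} \cup X)$ satisfies
\[ \|R - \varphi\| \leq (D+1)\rho_{i-1}. \]
\end{lemma}

\begin{proof}
Let $K_i$ be the set of all $p \in L$ with $\|p\| \leq \rho_s$ that have distance at most $\rho_{i-1}$ from $W_i + \spn X_p$ for some $X_p \subseteq \A$ with $|X_p| \leq J$. This set does not depend on~$\xi$, and it is compact because $\A$ is finite.

Among the bases of $\spn K_i$ that consist of elements of $K_i$, choose one whose determinant has maximum absolute value. By Cramer's rule, each $p \in K_i$ is a combination of these at most $D$ elements with coefficients in $[-1,1]$. Let $X$ be the union of the sets $X_p$ of all basis elements, taken over all~$i$. Then each $p \in K_i$ has distance at most $D\rho_{i-1}$ from $W_i + \spn X$.

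Now let $R$ be admissible, and write
\[ p \colonequals R - w = (R_{\geq i} - w_{\geq i}) + (R_{<i} - w_{<i}). \]
By~(iii), the first summand lies in $W_i + \spn X_p$ for some set $X_p$ of at most $J$ functions. By~\eqref{eqn:LevelBounds}, the second summand has norm at most $\rho_{i-1}$, and $\|p\| \leq \rho_s$. Thus, $p \in K_i$. The claim follows from $R = p + w_{\geq i} + w_{<i}$, since $w_{\geq i} \in W_i$ and $\|w_{<i}\| \leq \rho_{i-1}$. \qed
\end{proof}

We now expose the random coefficients one level at a time, beginning with the largest ones. Each level confines the relevant vertices to sets on which the certificate varies so little that the next level can isolate them further.

\begin{lemma}\label{lem:Round}
With probability at least $1/2$, both of the following statements hold.
\begin{enumerate}[(a)]
\item For every admissible $R$ and every $i \in \{1,\ldots,s\}$, the set $N_i(G_i(R))$ has dimension at most~$D$.
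\item At most $H^{\eta+1}$ vertices of $Q$ are zeros of admissible functions.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ be as in Lemma~\ref{lem:Spanner}. Set $M_i \colonequals N_{\geq i} \cup X$ for $i \leq s$ and $M_{s+1} \colonequals X$, and let $e_i \colonequals (3D)^{s+3-i}$. Note that $9D^2 \leq e_i \leq \eta$ for $1 \leq i \leq s+1$.

For $i = s+1,\ldots,1$, we construct a family $\Z_i$ of subsets of~$\V$. It depends only on the coordinates of $\xi$ of level at least~$i$ and has three properties:
\begin{enumerate}[(P1)]
\item $|\Z_i| \leq H^{e_i}$.
\item $\dim M_i(Z) \leq |X| + (s+1-i)D$ for all $Z \in \Z_i$.
\item For all values of the remaining coordinates of $\xi$ and every admissible $R$, there is $Z \in \Z_i$ with $G_i(R) \subseteq Z$ and $R \leq H\rho_{i-1}$ on~$Z$.
\end{enumerate}
The family $\Z_{s+1} \colonequals \{\V\}$ has these properties by~\eqref{eqn:LevelBounds}. Each further step fails with probability at most~$1/H$.

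Suppose that $\Z_{i+1}$ has been constructed, and condition on the coordinates of $\xi$ of level greater than~$i$. Let
\[ e \colonequals e_{i+1}, \qquad \varepsilon \colonequals H^{-2e}, \qquad \theta \colonequals \varepsilon\sigma_i. \]
Since $2e + 2 \leq e_i \leq \eta$, we have
\begin{equation}\label{eqn:Theta}
\rho_{i-1} \leq H^2\sigma_i/\Gamma \leq \theta.
\end{equation}

\emph{Discretizing the multipliers.}
For $Z \in \Z_{i+1}$, consider the restrictions to $Z$ of those functions in $w_{>i} + L$ whose absolute value on $Z$ is at most $H\rho_i = H^3\sigma_i$. They lie in an affine space of dimension at most~$D$. Let $\mathcal{N}_Z$ be a maximal subset of them with pairwise distances greater than $\theta$ in the maximum norm on~$Z$. Comparing volumes gives
\[ |\mathcal{N}_Z| \leq (1 + 4H^3/\varepsilon)^D \leq (H^4/\varepsilon)^D. \]
For $g \in \mathcal{N}_Z$, let $O(Z,g)$ be the set of vertices in $Z$ at which
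\[ \hat g \colonequals g + \sigma_i \sum_{a \in N_i} \xi_a a \]
exceeds its minimum over $Z$ by at most~$7\theta$.

The step \emph{fails} if $\dim N_i(O(Z,g)) > D$ for some pair $(Z,g)$. The pairs do not depend on the coordinates of $\xi$ of level~$i$. Hence, Lemma~\ref{lem:Isolation} bounds the probability for one pair by
\[ (14d\varepsilon)^{D+1} (2U^3)^{(D+1)(D+2)} \leq H\varepsilon^{D+1}. \]
The step therefore fails with probability at most $H^{e+4D+1}\varepsilon \leq 1/H$. Assume from now on that it does not fail.

\emph{The new family.}
By~(P2) for $\Z_{i+1}$, each set $M_i(O(Z,g))$ has dimension at most $|X| + (s+1-i)D \leq t$. By Lemma~\ref{lem:Basics}(b), it has at most $(2U^2)^t$ elements. It thus has at most $(2U^2)^{t(t+1)} \leq H$ nonempty affinely independent subsets~$Y$. Let $\Z_i$ consist of the sets
\[ Z' = \{ u \in O(Z,g) : M_i(u) \in \aff Y \} \]
for all choices of $Z$, $g$, and~$Y$. Property~(P2) is immediate. Property~(P1) holds because
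\[ e + D(4 + 2e) + 1 \leq 3De = e_i. \]

To verify (P3), let $R$ be admissible and let $Z \in \Z_{i+1}$ be the set that (P3) provides for it. Both $R$ and $w_{\leq i}$ take values in $[0,H\rho_i]$ on~$Z$, and $R - w_{\leq i} \in w_{>i} + L$. Hence, some $g \in \mathcal{N}_Z$ is within $\theta$ of $R - w_{\leq i}$ on~$Z$. By~\eqref{eqn:Theta}, we have $\|w_{<i}\| \leq \theta$, and the rounding in $w_i$ causes an error of at most $dU\sigma_i/\Gamma \leq \theta$. Thus, $|R - \hat g| \leq 3\theta$ on~$Z$. Since $R \geq 0$ on $Z$ and $R \leq \theta$ on $G_i(R) \subseteq Z$, it follows that
\begin{equation}\label{eqn:Contained}
G_i(R) \subseteq O(Z,g).
\end{equation}

Choose $u_0,\ldots,u_j \in G_i(R)$ whose images under $M_i$ form an affine basis $Y$ of $M_i(G_i(R))$. Then $j \leq t$, and the corresponding set $Z'$ contains $G_i(R)$. For $u \in Z'$, write
\[ M_i(u) = \sum_{l=0}^j \mu_l M_i(u_l), \qquad \sum_{l=0}^j \mu_l = 1. \]
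We apply Cramer's rule to $j$ coordinates on which $Y$ remains affinely independent. With Lemma~\ref{lem:Basics}(c), this gives $|\mu_l| \leq t!\,U^{t(t+2)}$ for $l \geq 1$.

The function $\varphi$ from Lemma~\ref{lem:Spanner} is a linear combination of the functions in~$M_i$, so $\varphi(u) = \sum_l \mu_l \varphi(u_l)$. Moreover, $|\varphi(u_l)| \leq (D+2)\rho_{i-1}$ because $u_l \in G_i(R)$. Consequently,
\[ R(u) \leq (D+2)\rho_{i-1} \Big( 1 + \sum_{l=0}^j |\mu_l| \Big) \leq H\rho_{i-1}, \]
which proves~(P3).

\emph{Counting vertices.}
With probability at least $1 - s/H \geq 1/2$, no step fails. In this case, (a) follows from~\eqref{eqn:Contained}.

For~(b), note that the common zero set of $N$ in $\aff P$ is $\aff F(x)$, which has dimension at most~$k$. All fibers of the affine map $N(\cdot)$ have this dimension. Hence, each $Z \in \Z_1$ has dimension at most $|X| + sD + k \leq t$ and contains at most $(2U^2)^t$ vertices.

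Let a vertex $z$ of $Q$ be a zero of an admissible~$R$. Since $R \geq 0$ on~$P$, all vertices of $F(z)$ belong to $G_1(R)$, and thus to a single set $Z \in \Z_1$. By Lemma~\ref{lem:Basics}(a), the face $F(z)$ is determined by at most $k+1$ of them and belongs to at most $2^k$ vertices of~$Q$. The number of such vertices $z$ is therefore at most
\[ H^{e_1} \cdot 2^k (2U^2)^{t(k+1)} \leq H^{\eta+1}. \]
This proves~(b). \qed
\end{proof}

We call a round \emph{good} if both statements of Lemma~\ref{lem:Round} hold. By Lemma~\ref{lem:Certificate}, a good round has at most $H^{\eta+1}$ steps.

\subsection{The Number of Rounds}

A round that ends by~(S3) has found many new independent tight constraints. We show that it has lost only few of the old ones.

\begin{lemma}\label{lem:Potential}
If a good round leads from $x$ to a vertex $z$ that satisfies (S3) but not (S2), then $\Phi(z) > \Phi(x)$.
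\end{lemma}

\begin{proof}
Let $R$ be the admissible function of the last step. Every $a$ with $r_a > 0$ vanishes at~$z$. Fix~$i$, and let $F_i$ be the face of $P$ on which all functions in $W_i(z)$ vanish. On this face, we have $R = R_{<i} \leq \rho_{i-1}$. Hence, its vertices lie in $G_j(R)$ for all $j \geq i$, and Lemma~\ref{lem:Round}(a) yields $\dim N_{\geq i}(F_i) \leq sD$. The restrictions to $F_i$ of the functions in $W_i$ thus form a space of dimension at most $sD + 1 \leq D^2$.

We claim that every affine function that vanishes on $F_i$ belongs to $W_i(z)$. Let $\bar z$ be the average of $z$ and of the vertices $v_j$ in the classes $1,\ldots,i-1$. All functions of level at least $i$ vanish at these~$v_j$, so $\bar z \in F_i$. Now consider a function $a \in \A$ that is not among the generators of $W_i(z)$. Either it has level less than $i$ and is positive at one of these~$v_j$, or it is positive at~$z$. In both cases, $a(\bar z) > 0$. Therefore, $\aff F_i$ is the entire common zero set of $W_i(z)$ in $\aff P$, which proves the claim.

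Together, the two observations give $\dim (W_i \cap W_i(z)) \geq \dim W_i - D^2$. Hence,
\[ \dim W_i(z) - \dim W_i \geq \big( \dim (W_i(z) + W_i) - \dim W_i \big) - D^2. \]
The term in parentheses is always nonnegative, and by~(S3) it exceeds $J$ for some~$i$. Summing over $i$ gives $\Phi(z) - \Phi(x) > J - sD^2 > 0$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:Main}]
By Lemma~\ref{lem:Round}, we can choose $\xi$ in every round such that the round is good. A good round reaches an optimal vertex, or it lowers the dimension of the face $P$ used in the next round, or it increases $\Phi$ by Lemma~\ref{lem:Potential}. At most $d$ different faces occur, and each of them is used in at most $sd+1$ rounds. Thus, there are at most $d(sd+1) \leq H$ rounds. Together, they form a monotone path of at most $H^{\eta+2}$ edges. Since $H \leq H_0^{(D\eta)^k}$ and $H_0 \leq (2dU)^{3t^3}$, the theorem holds with
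\[ f(k) \colonequals 3t^3 (D\eta)^k (\eta+2), \]
which is $2^{\mathcal{O}(k^2 \log(k+1))}$. \qed
\end{proof}

The proof is constructive when the polytope is listed explicitly.

\begin{corollary}\label{cor:Algorithm}
Let $k$ be fixed, let all data be rational, and let $\aff P$, $\A$, $U$, and a starting vertex of $Q$ be given explicitly. Then a monotone path of at most $(2dU)^{f(k)}$ edges to an optimal vertex can be computed in expected time polynomial in $U$ and the encoding length.
\end{corollary}

\begin{proof}
The vertex $y$, its convex decomposition, and each step of Lemma~\ref{lem:Shadow} can be computed by linear programming (cf.~\cite{Schrijver}). The sets $N_i$ and the conditions (S1)--(S3) require only linear algebra, and $w$ is determined by random integers in $\{0,\ldots,\Gamma-1\}$. We discard a round and repeat it from the same vertex if it exceeds $H^{\eta+1}$ steps, or if it ends by (S3) alone without increasing~$\Phi$. Good rounds are never discarded, so each round needs at most two trials in expectation. \qed
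\end{proof}

\section{Applications}
\label{sec:Applications}

\subsection{Combinatorial Polytopes}

Suppose that the vertices of $P$ lie in $\{0,\ldots,K\}^n$ and that its facets are defined by inequalities with integral coefficients of absolute value at most~$\Delta$. Each such inequality is tight at some vertex, so its slacks at the vertices are integers of size at most $n\Delta K$. This gives the following consequence of Theorem~\ref{thm:Main}.

\begin{corollary}\label{cor:Lattice}
After adding $k$ arbitrary linear constraints to such a polytope, the monotone diameter is at most $(2n^2\Delta K)^{f(k)}$. \qed
\end{corollary}

The classical descriptions of matching polytopes, matroid intersection polytopes, and stable set polytopes of perfect graphs have $\Delta = K = 1$ (cf.~\cite{SchrijverCO}). They may have exponentially many facets, but this does not affect the bound.

\begin{corollary}
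Let $P \subseteq \mathbb{R}^n$ be the matching or perfect matching polytope of a graph, the polytope of common independent sets of two matroids, or the stable set polytope of a perfect graph. With $k$ arbitrary budget constraints, its monotone diameter is at most $(2n^2)^{f(k)}$. \qed
\end{corollary}

\subsection{Flows and Totally Unimodular Systems}

A flow polytope with integral data has integral vertices, and its slacks are the flow values and the residual capacities.

\begin{corollary}\label{cor:Flows}
Consider a minimum cost flow problem with $m$ edges, integral supplies, integral capacities of at most~$U$, and $k$ budgets with arbitrary real usage fees. Its feasible region has monotone diameter at most $(2mU)^{f(k)}$. \qed
\end{corollary}

The same bound holds for the $s$-$t$-flows of unspecified value considered in~\cite{HKT}. Since we allow fractional slacks, large or irrational capacities are covered as well, provided that only few different values occur.

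\begin{corollary}\label{cor:TU}
Let $A$ be totally unimodular, and let $\{x \in \mathbb{R}^n : Ax \leq h\}$ be a nonempty polytope, where the real vector $h$ has at most $r$ distinct entries. For fixed $r$ and~$k$, the monotone diameter of this polytope after adding $k$ arbitrary linear constraints is bounded by a polynomial in~$n$.
\end{corollary}

\begin{proof}
After scaling, we have $h = C\gamma^*$ for some $\gamma^* \in [-1,1]^r$ and a $0/1$-matrix~$C$. The set
\[ P \colonequals \{ (x,\gamma) \in \mathbb{R}^n \times [-1,1]^r : Ax - C\gamma \leq 0 \} \]
is bounded because $Ax \leq 0$ implies $x = 0$. Consider its constraint matrix together with the right-hand side. The first $n$ columns are totally unimodular, and the other $r+1$ columns have entries in $\{0,\pm 1\}$. Expanding along the latter columns bounds every subdeterminant by $U \colonequals (n+r+1)^{r+1}$ in absolute value.

By Cramer's rule, each slack at a vertex is, up to sign, a quotient of two such subdeterminants. Hence, $P$ has slack height at most~$U$. Now apply Theorem~\ref{thm:Main} to $P$ with the $k$ given constraints and the $r$ equations $\gamma = \gamma^*$. \qed
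\end{proof}

\section{Conclusion}

We showed that polytopes of polynomial slack height keep a polynomial monotone diameter when a fixed number of arbitrary budget constraints is added. A bound that is also polynomial in $k$ would prove the polynomial Hirsch conjecture for polytopes, since every polytope arises from a large cube by adding constraints.

Several questions are not answered here. The exponent $f(k)$ is very large, and it would be interesting to know whether it can be made independent of~$k$. The bound is polynomial in $U$ rather than in $\log U$, so it does not cover totally unimodular systems with arbitrary right-hand sides. It also leaves open whether the condition on the slacks can be dropped for $0/1$-polytopes. Finally, our construction uses an optimum solution in advance and counts only edges. It yields a short sequence of simplex pivots for nondegenerate programs, but we have no analogue of the result of~\cite{Sanita} for degenerate ones.

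\end{document}
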